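\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\CC}{\mathbb C}
\newcommand{\bk}{\mathsf b}
\newcommand{\Tower}{\textnormal{\textsc{Tower}}}

\title{Heterogeneous Compositions of Quantum Channels:\\ A Wolfowitz Theorem and Tower-Type Mixing Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong data-processing inequalities for hockey-stick divergences give mixing and privacy guarantees for a sequence of channels, provided that its members, or blocks of them, are scrambling, meaning that no two outputs are orthogonal. We determine when this happens for a finite set of channels on a $d$-dimensional system, applied in arbitrary order. All long compositions are scrambling if and only if every periodic schedule mixes, which is a quantum version of Wolfowitz's theorem. For two channels, the length needed is at most a tower of exponentials of height $O(d^2)$, and we prove that a tower of height $\Omega(d^{1/4})$ can be necessary. Our examples are two unital channels that carry a qubit without error for that many steps, although for every $\varepsilon>0$ all their sufficiently long compositions are $\varepsilon$-locally differentially private. In comparison, the length needed is polynomial in $d$ for one quantum channel and exponential for sets of classical channels. Finally, we show that deciding whether all long compositions become private is \Tower-complete, already for two unital channels with rational entries. The problem is therefore decidable, but not in elementary time.
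\end{abstract}

\tableofcontents

\section{Introduction}

A quantum system that undergoes one noisy operation after another tends to forget its initial state. Strong data-processing inequalities (SDPI) make this quantitative. Nuradha, George and Hirche~\cite{NGH} recently proved non-linear SDPI for the hockey-stick divergence $E_\gamma$. These hold for the class $\cB^{\gamma,\delta}$ of channels with
\begin{equation}\label{eq:class}
E_\gamma(\cN(\rho)\Vert\cN(\sigma))\le\delta\qquad\text{for all states }\rho,\sigma,
\end{equation}
which are exactly the channels with $(\ln\gamma,\delta)$-quantum local differential privacy (QLDP)~\cite{HRF}. Their inequalities allow the channel to change from step to step, and they lead to finite mixing times and to privacy amplification.

Many noisy channels satisfy~\eqref{eq:class} for no $\delta<1$. This is the case as soon as one bit can pass through the channel without error. One then has to apply the inequalities to blocks of consecutive channels, and a prior question arises. Suppose that a device has finitely many noisy operations, and that their order is unknown or chosen by an adversary. \emph{Does every sufficiently long composition belong to $\cB^{\gamma,\delta}$? If so, how long must it be, and can this be decided from the channels?}

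Two cases are well understood. For a single quantum channel, the number of repetitions needed to reach some class with $\delta<1$ is $O(d^2)$ if it is finite~\cite{SRD}, where $d$ is the dimension. The quantum Wielandt inequality gives a polynomial bound for reaching strict positivity~\cite{SPWC,MS}. For a finite set of classical channels, Wolfowitz~\cite{Wol} showed that all schedules mix if all periodic schedules do. In that case fewer than $3^d$ steps suffice to reach $\delta<1$~\cite{Paz}, and the analogous bound for strict positivity is $2^d-2$~\cite{CS}. The classical decision problem is NP-hard~\cite{BO} and can be solved in exponential time~\cite{CHJ}.

The classical arguments use that a distribution has finitely many possible supports. Supports of quantum states form a continuum, so these arguments do not carry over. Moreover, several natural questions about products of quantum operations are undecidable~\cite{BJKP,WCP}. We show that the present question is decidable, and that its answer involves towers of exponentials.

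\subsection{Contributions}

Write $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. Let $\cS$ be a set of $m$ channels on $\CC^d$.

\begin{itemize}
\item We prove a quantum Wolfowitz theorem (Theorem~\ref{thm:wolf}). For $\gamma\ge1$ and $\delta\in(0,1)$, all long compositions lie in $\cB^{\gamma,\delta}$ if and only if every finite composition is mixing. In that case no composition of length $\exp_{d^2-1}(4m)$ has two orthogonal outputs. Theorem~\ref{thm:pure} gives the corresponding characterization for $\delta=0$, for channels that map full-rank states to full-rank states.

\item Our main result is that the tower is unavoidable (Theorem~\ref{thm:lower}). Whenever $d\ge100(h+1)^4$, there are two unital channels with the following properties. For each $\varepsilon>0$, all their sufficiently long compositions are $\varepsilon$-QLDP. Yet one composition of length at least $\exp_h(1)$ transmits a qubit perfectly.

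\item Both properties are \Tower-complete to decide, under elementary reductions, even for two unital channels with rational entries (Theorem~\ref{thm:complexity}). Hence no exact test runs in time bounded by a fixed number of iterated exponentials.

\item The tower is specific to worst-case schedules. If any composition has no two orthogonal outputs, the best schedule achieves this within $d^4$ steps, and a uniformly random schedule within $d^4m^{d^2}$ steps on average (Proposition~\ref{prop:best}).
\end{itemize}

Several ingredients come from earlier work. Our upper bound combines the chain of operator systems that Singh, Rahaman and Datta~\cite{SRD} use for one channel with a nested pigeonhole argument. Lagarias and Wang~\cite{LW} used such an argument, with a tower-type bound, for products of Euclidean contractions. Li, Yu and Ying~\cite{LYY} used descending chains to decide termination of nondeterministic quantum programs. Our lower bound uses nested counters in the manner of Stockmeyer~\cite{Sto}, and it stores strings in products of free rotations, as in~\cite{AW,BJKP}. The difficulty is that a counter must stop under \emph{every} schedule and from \emph{every} initial vector, including those that encode no valid computation. Lemmas~\ref{lem:balance} and~\ref{lem:real} achieve this in dimension polynomial in the number of counters.

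\section{Notations and Preliminaries}

All channels act on the $d\times d$ complex matrices, with $d\ge2$. We write $\|K\|$ for the operator norm and $r(K)$ for the spectral radius. A \emph{contraction} is a matrix with $\|K\|\le1$.

\subsection{Channels and Contraction Coefficients}

For $\gamma\ge1$ let $E_\gamma(\rho\Vert\sigma)=\Tr[(\rho-\gamma\sigma)_+]$. The $F_\gamma$ curve of~\cite{NGH} is
\[
F_\gamma^{\cN}(t)=\max\{E_\gamma(\cN(\rho)\Vert\cN(\sigma)):E_\gamma(\rho\Vert\sigma)\le t\},\qquad t\in[0,1].
\]
The number $\eta_\gamma(\cN)=F^{\cN}_\gamma(1)$ is the contraction coefficient of $E_\gamma$, and $\cN\in\cB^{\gamma,\delta}$ means $\eta_\gamma(\cN)\le\delta$; see~\cite[Section~2]{NGH}. In particular $\eta_\gamma$ is submultiplicative under composition, and $\eta_\gamma\le\eta_1\le1$.

A channel is \emph{scrambling} if no two of its outputs are orthogonal. Since $E_\gamma$ equals one exactly on orthogonal pairs, for each $\gamma\ge1$ we have
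\begin{equation}\label{eq:scr}
\cN\text{ is scrambling}\iff\eta_\gamma(\cN)<1.
\end{equation}
A channel is \emph{mixing} if $\eta_1(\cN^n)\to0$, or equivalently if some power is scrambling. It is \emph{strictly positive} if all its outputs have full rank, and \emph{primitive} if some power is strictly positive. A channel is primitive if and only if it is mixing and its fixed state has full rank~\cite{SPWC}.

We use the following result of~\cite[Section~4]{NGH}. If $\cN_1,\dots,\cN_k\in\cB^{\gamma_0,0}$ and $1\le\gamma\le\gamma_0$, then
\begin{equation}\label{eq:NGH}
\eta_\gamma(\cN_k\circ\dots\circ\cN_1)\le\frac12\left((\gamma+1)\Big(\frac{\gamma_0-1}{\gamma_0+1}\Big)^k-(\gamma-1)\right)_+ .
\end{equation}

\subsection{Words and Compositions}

Let $\cS=\{\cN_a\}_{a\in\Sigma}$ with $|\Sigma|=m$. For a word $w=w_1\cdots w_n$ put $\cN_w=\cN_{w_n}\circ\dots\circ\cN_{w_1}$. For matrices or group elements indexed by $\Sigma$ we likewise put $K_w=K_{w_n}\cdots K_{w_1}$. A \emph{factor} of a word is a block of consecutive letters. We call $w$ scrambling if $\cN_w$ is. A word with a scrambling factor is scrambling. The worst-case mixing time of $\cS$ is
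\[
n_{\gamma,\delta}(\cS)=\inf\{n:\cN_w\in\cB^{\gamma,\delta}\text{ for all }w\in\Sigma^n\}.
\]
All longer compositions then lie in $\cB^{\gamma,\delta}$ as well.

A \emph{Zimin chain} is a sequence of nonempty words $z_1,\dots,z_k$ with $z_{i+1}=z_iv_iz_i$, where $v_i$ may be empty. Define $Z(1,m)=1$ and $Z(k+1,m)=Z(k,m)\,(m^{Z(k,m)}+1)$. The next lemma is classical~\cite{BEM,Zim}.

\begin{lemma}\label{lem:zimin}
Every word of length $Z(k,m)$ has a factor that is the last term of a Zimin chain $z_1,\dots,z_k$. Moreover, $Z(k,m)\le\exp_{k-1}(4m)$.
\end{lemma}

\begin{proof}
The case $k=1$ is trivial. Put $Z=Z(k,m)$, and cut a word of length $Z(k+1,m)$ into $m^Z+1$ blocks of length $Z$. Two blocks coincide. By induction they contain the same $z_k$, which gives a factor $z_kv_kz_k$. For the bound, let $y_k=4mZ(k,m)$. Then $y_1=4m$ and $y_{k+1}\le2^{2m}\,2^{Z}\,2^{mZ}\le2^{y_k}$.
\end{proof}

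\subsection{Free Rotations}\label{sec:free}

Two rotations about perpendicular axes by an angle $\theta$ generate a free group of rank two if $\cos\theta\in\mathbb Q\setminus\{0,\pm\frac12,\pm1\}$~\cite{Swi}. The unit quaternions $(3+4\mathbf i)/5$ and $(3+4\mathbf j)/5$ represent such rotations, with $\cos\theta=-7/25$, so they are free generators too. If $a,b$ are free generators, so are the elements $a^{-i}ba^i$. Hence every free group of finite rank has an explicit embedding into the rational unit quaternions, and in particular into $SU(2)$.

\section{Containment of Long Compositions in $\cB^{\gamma,\delta}$}

We first express scrambling through a subspace of matrices. Let $\{L_i\}$ be Kraus operators of $\cN_w$. For a subspace $H$ of the $d\times d$ matrices, define
\[
\Lambda_w(H)=\spn\{L_i^\dagger XL_j:X\in H\},\qquad G_w=\Lambda_w(\CC I).
\]
Thus $G_w$ is the non-commutative graph of $\cN_w$~\cite{DSW}. Trace preservation gives $I\in G_w$, and therefore
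\begin{equation}\label{eq:G}
G_{uv}=\Lambda_u(G_v)\supseteq G_u .
\end{equation}
If two inputs have orthogonal outputs, so do two pure inputs. For pure inputs, $\Tr[\cN_w(\psi)\cN_w(\phi)]=\sum_{i,j}|\langle\phi|L_i^\dagger L_j|\psi\rangle|^2$. So $w$ fails to be scrambling exactly when $\langle\phi|G_w|\psi\rangle=\{0\}$ for some unit vectors $\psi,\phi$. This depends only on $G_w$, and it forces $\dim G_w\le d^2-1$.

\begin{lemma}\label{lem:pump}
If a word of length $Z(d^2,m)$ is not scrambling, then it has a nonempty factor $u$ such that $\cN_u$ is not mixing.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:zimin} gives a Zimin chain $z_1,\dots,z_{d^2}$ of factors, none of which is scrambling. By~\eqref{eq:G}, the spaces $G_{z_i}$ are nested, and their dimensions lie between $1$ and $d^2-1$. Two consecutive ones therefore coincide, say $G_{zvz}=G_z$. With $u=zv$ this reads $\Lambda_u(G_z)=G_z$. By induction $G_{u^kz}=G_z$ for all $k$. Thus $u^kz$ is not scrambling, and neither is its factor $u^k$.
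\end{proof}

\begin{theorem}[Quantum Wolfowitz theorem]\label{thm:wolf}
Let $\cS$ consist of $m$ channels on $\CC^d$, and let $L=Z(d^2,m)\le\exp_{d^2-1}(4m)$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every infinite sequence $w_1w_2\cdots$ and all states $\rho,\sigma$, we have $\|\cN_{w_1\cdots w_n}(\rho-\sigma)\|_1\to0$.
\item[(b)] $\cN_u$ is mixing for every nonempty word $u$.
\item[(c)] $\cN_u$ is mixing whenever $1\le|u|\le L$.
\item[(d)] Every word of length $L$ is scrambling.
\item[(e)] $n_{\gamma,\delta}(\cS)<\infty$ for all $\gamma\ge1$ and $\delta\in(0,1)$.
\item[(f)] $n_{\gamma,\delta}(\cS)<\infty$ for some $\gamma\ge1$ and $\delta\in[0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Applied to $uuu\cdots$, (a) says that $\cN_u^k$ tends to zero on traceless matrices. This gives (b), and hence (c). Lemma~\ref{lem:pump} shows that (c) implies (d). Under (d), the maximum $\kappa$ of $\eta_1(\cN_w)$ over the finitely many words of length $L$ is less than one. For every word $w$ we then have $\eta_\gamma(\cN_w)\le\eta_1(\cN_w)\le\kappa^{\lfloor|w|/L\rfloor}$. This gives (e), and hence (f). Under (f), all words of some fixed length are scrambling by~\eqref{eq:scr}, and the same estimate gives (a).
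\end{proof}

We call $\cS$ \emph{ergodic} if these conditions hold. Its \emph{scrambling length} is then the least $n$ for which all words of length $n$ are scrambling. Favourable and random schedules obey much smaller bounds.

\begin{proposition}\label{prop:best}
If some word is scrambling, then some word of length at most $d^4$ is scrambling. In that case, if letters are drawn independently and uniformly, the expected length of the first scrambling prefix is at most $d^4m^{d^2}$.
\end{proposition}

\begin{proof}
The increasing spaces $H_k=\sum_{|v|\le k}G_v$ satisfy $H_{k+1}=\CC I+\sum_a\Lambda_a(H_k)$. They are constant after the first repetition, so $H_{d^2}$ contains every $G_v$.

Suppose that $G_{uv}=G_u$ for all $v$ of length $d^2$, and hence for all shorter $v$. Then $\Lambda_u(H_{d^2})=G_u$, so $G_{uv}=G_u$ for all $v$. Taking $v$ scrambling shows that $u$ is scrambling. Consequently, while the current word is not scrambling, some block of $d^2$ further letters increases $\dim G$. There are fewer than $d^2$ increases, and a random block produces one with probability at least $m^{-d^2}$.
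\end{proof}

\section{Quantum Privacy}

We next treat $\delta=0$, that is, $\varepsilon$-QLDP with $\varepsilon=\ln\gamma$. In~\cite[Section~8]{NGH} this guarantee is obtained for powers of one approximately private channel with a full-rank fixed state. Below, the channels need not be private and need not share a fixed state. Note that $\cN(I)>0$ holds if and only if $\cN$ maps full-rank states to full-rank states, and also if and only if $\cN$ has some full-rank output.

\begin{theorem}\label{thm:pure}
Let $\cS$ consist of $m$ channels on $\CC^d$. Put $D=\binom{d^2+d-1}{d}$ and $L'=Z(D+2,m)$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\cN_u$ is primitive for every nonempty word $u$.
\item[(b)] $\cN_u$ is primitive whenever $1\le|u|\le L'$.
\item[(c)] $\cN_w$ is strictly positive for every word of length $L'$.
\item[(d)] $\cN_a(I)>0$ for all $a\in\Sigma$, and $n_{\gamma,0}(\cS)<\infty$ for all $\gamma>1$.
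\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Assume (b), so that $\cN_a(I)>0$ for all $a$. Put $f_w(\rho)=\det\cN_w(\rho)$, and let $Y_w$ be the set of states on which $f_w$ vanishes. Since full rank is preserved,
\begin{equation}\label{eq:Y}
Y_{uv}=\{\rho:\cN_u(\rho)\in Y_v\}\subseteq Y_u .
\end{equation}
In particular, if $Y_w\ne\emptyset$, the same holds for all factors of $w$.

Suppose that $Y_w\neq\emptyset$ for a word of length $L'$, and take a Zimin chain $z_1,\dots,z_{D+2}$ of its factors. If all inclusions $Y_{z_{i+1}}\subseteq Y_{z_i}$ were strict, we could choose $\rho_i\in Y_{z_i}\setminus Y_{z_{i+1}}$ for $i\le D+1$. The matrix $[f_{z_{j+1}}(\rho_i)]_{i,j}$ would be triangular with nonzero diagonal. Then $D+1$ of the functions $f_{z}$ would be linearly independent. This is impossible, because they are forms of degree $d$ in $d^2$ real variables, and such forms span a space of dimension $D$.

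Hence $Y_{uz}=Y_z\ne\emptyset$ for some term $z$ and some factor $u=zv$. By~\eqref{eq:Y}, $Y_{u^kz}=Y_z$ for all $k$. So no power of $\cN_u$ is strictly positive, contradicting (b). This proves (c).

Assume (c). Each $\cN_a$ has a full-rank output, so $\cN_a(I)>0$. By compactness there is $\lambda>0$ with $\cN_w(\sigma)\ge\lambda I$ for all states $\sigma$ and all $w\in\Sigma^{L'}$. These compositions lie in $\cB^{\gamma_0,0}$ for every $\gamma_0\ge1/\lambda$. Given $\gamma>1$, take such a $\gamma_0\ge\gamma$. The right side of~\eqref{eq:NGH} vanishes for large $k$, which proves (d).

Under (d), $\cN_u^k\in\cB^{2,0}$ for large $k$. Then $2\cN_u^k(\sigma)\ge\cN_u^k(I/d)>0$ for all states $\sigma$, which is (a).
\end{proof}

We call $\cS$ \emph{uniformly primitive} if these conditions hold. A set of unital channels is uniformly primitive if and only if it is ergodic, since all its compositions fix $I/d$.

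\section{From Contractions to Channels}

Both of our lower bounds are built from matrices. A family of contractions $\{K_a\}$ is \emph{transient} if $r(K_u)<1$ for every nonempty word $u$. We first turn such families into channels, and then reduce the alphabet to two letters.

\begin{lemma}\label{lem:lift}
Let $K_a$ be $n\times n$ contractions and let $d\ge2n+1$. There are unital channels $\cN_a$ on $\CC^d$ such that, for every word $w$:
\begin{enumerate}
\item[(i)] if $\|K_w\|<1$, then $\cN_w$ is scrambling;
\item[(ii)] if $\|K_w\|=1$, then $\cN_w$ acts as an isometry on the states of some two-dimensional subspace.
\end{enumerate}
In particular, $\cN_u$ is mixing if and only if $r(K_u)<1$. If the $K_a$ are rational, so are the Choi matrices of the $\cN_a$.
\end{lemma}

\begin{proof}
Write $\CC^d=(\CC^2\otimes\CC^n)\oplus\CC^{d-2n}$, and let $R$ be a pure state in the second summand. Put $\hat K_a=(I\otimes K_a)\oplus0$ and
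\[
\cN_a(\rho)=\hat K_a\rho\hat K_a^\dagger+\Tr[(I-\hat K_a^\dagger\hat K_a)\rho]\,\omega_a,\qquad
\omega_a=\frac{I-\hat K_a\hat K_a^\dagger}{\Tr[I-\hat K_a\hat K_a^\dagger]}.
\]
This is a unital channel, and $\cN_a(R)=\omega_a\ge R/d$. For a state $\rho$ let $p_w=\Tr[\hat K_w\rho\hat K_w^\dagger]$. Then
\[
\cN_w(\rho)\ge\hat K_w\rho\hat K_w^\dagger+d^{-|w|}(1-p_w)R .
\]
This follows by induction, since $\cN_a$ maps the first term to $\hat K_{wa}\rho\hat K_{wa}^\dagger+(p_w-p_{wa})\omega_a$. If $\|K_w\|<1$, every output therefore dominates a positive multiple of $R$, which proves (i).

If $\|K_wx\|=\|x\|=1$, take $\rho=\tau\otimes|x\rangle\langle x|$ for any qubit state $\tau$. Then $p_w=1$, and comparing traces gives $\cN_w(\rho)=\tau\otimes K_w|x\rangle\langle x|K_w^\dagger$. This proves (ii). Finally, $r(K_u)<1$ holds exactly when some power of $K_u$ has norm less than one.
\end{proof}

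\begin{lemma}\label{lem:two}
Given contractions $K_1,\dots,K_m$ of size $n$, there are two contractions $J_0,J_1$ of size $2(m+1)n$ that form a transient family if and only if the $K_i$ do. If $\|K_w\|=1$, then $\|J_{w'}\|=1$ for a word $w'$ of length $(m+1)|w|$. The construction preserves rational entries.
\end{lemma}

\begin{proof}
On the vertices $(i,f)\in\{1,\dots,m+1\}\times\{0,1\}$, define
\[
J_0=\Big(|1,0\rangle\langle m+1,1|+\sum_{i\le m,\,f}|i+1,f\rangle\langle i,f|\Big)\otimes I,\qquad
J_1=\sum_{i\le m}|i+1,1\rangle\langle i,0|\otimes K_i .
\]
Each letter acts on the vertices as a partial injection, so $J_0$ and $J_1$ are contractions. Every nonempty closed walk visits $(1,0)$. Each excursion from $(1,0)$ back to itself has length $m+1$ and applies exactly one $K_i$, and every $i$ can be chosen.

Thus each $K_w$ is the restriction of some $J_{w'}$, with $|w'|=(m+1)|w|$, to the invariant block at $(1,0)$. Conversely, a partial injection has an idempotent power. For nonempty $u$, some power of $J_u$ is therefore block diagonal. Its nonzero blocks are products along closed walks, and so have the form $K_v$ with $v$ nonempty. Both claims follow.
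\end{proof}

\begin{remark}[Finiteness is needed]
Let $v_\theta=(\cos\theta,\sin\theta)$ and $K_\theta=|v_{\theta+\alpha}\rangle\langle v_\theta|$, with $\alpha/\pi$ irrational. A product of $n\ge1$ of these matrices has spectral radius one only if $n\alpha\in\pi\mathbb Z$, so the family is transient. However, $\|K_{n\alpha}\cdots K_{2\alpha}K_\alpha\|=1$ for all $n$. By Lemma~\ref{lem:lift}, the implication from (b) to (a) in Theorem~\ref{thm:wolf} fails for a compact set of channels on $\CC^5$. Its finite subsets show that the scrambling length cannot be bounded in terms of $d$ alone, in contrast to the classical case.
\end{remark}

\section{Mixing Times}

We now construct a transient family with a very long product of norm one. The letters are instructions of a machine made of $h$ binary counters, each of which measures out the tape of the next.

\subsection{A Cascade of Counters}

A \emph{sweeper} consists of a finite tape alphabet $\Gamma$, a finite set $Q$ of states, an initial state $q_0\in Q$, a relation $\Delta\subseteq Q\times\Gamma\times\Gamma\times Q$, and a function $o:Q\to\{0,1\}$. It has one further state $\bk$ and two stacks $A$ and $B$. Each \emph{move} has an input $s\in\{0,1\}$, where $s=1$ marks the end of a pass. There are two kinds of moves.

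\begin{itemize}
\item A \emph{forward move}, for $(q,x,y,q')\in\Delta$, starts in state $q$, pops $x$ from $A$ and pushes $y$ onto $B$. If $s=0$, it ends in state $q'$. If $s=1$, it then tests that $A$ is empty, ends in state $\bk$, and \emph{emits} $o(q')$.
\item A \emph{backward move}, for $x\in\Gamma$, starts in state $\bk$, pops $x$ from $B$ and pushes $x$ onto $A$. If $s=0$, it ends in state $\bk$. If $s=1$, it then tests that $B$ is empty and ends in state $q_0$.
\end{itemize}
Only forward moves with input $1$ emit. A move is \emph{legal} in a configuration if its starting state, its pop and its test are correct. The \emph{counter} is the sweeper with $\Gamma=Q=\{0,1\}$, $q_0=1$, $o(q)=q$, and $\Delta$ given by
\[
q+x=2q'+y .
\]
Its forward pass adds one to the binary number in $A$, whose least significant digit is on top, and emits $1$ exactly on overflow. Its backward pass returns the result to $A$.

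A \emph{cascade} is a list of sweepers, called levels. A \emph{letter} of the cascade is a tuple $(t_1,\dots,t_i)$, where $t_j$ is a move of level $j$, such that:
\begin{itemize}
\item $t_1$ has input $1$;
\item for $j<i$, the move $t_j$ emits, and what it emits is the input of $t_{j+1}$;
\item either $t_i$ does not emit, or $i$ is the top level and $t_i$ emits $0$.
\end{itemize}
In particular, no letter lets the top level emit $1$. A word over these letters need not describe a legal run.

For the rest of this section the cascade consists of $h$ counters. In a letter $(t_1,\dots,t_i)$, each $t_j$ with $j\le i-2$ emits $1$, because $t_{j+1}$ emits and so has input $1$. A counter has only one move that emits $1$. There are at most four choices for $t_{i-1}$, and then six for $t_i$. Hence there are at most $24h$ letters.

Put $T_j=\exp_j(1)$. Start level $j$ in state $q_0$, with $T_{j-1}$ zeros in $A_j$ and with $B_j$ empty, and make legal moves. By induction, level $j$ receives the periodic input $0^{T_{j-1}-1}1$, counts modulo $T_j$, and emits the periodic sequence $0^{T_j-1}1$. Let $w^*$ be the word describing this run until level $h$ is about to overflow. Level $h$ has then completed $T_h-1$ passes in each direction, so
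\begin{equation}\label{eq:long}
|w^*|\ge2(T_h-1)\ge T_h .
\end{equation}

We record moves in the free group $\mathbb F$ generated by the two tape symbols and three state symbols $[0],[1],[\bk]$, with identity $\mathbf 1$. For a move $t$ from state $p$ to state $p'$, and for each stack $X$, put
\[
g_X(t)=\begin{cases}[p']\,x\,[p]^{-1}&\text{if $t$ pushes $x$ onto $X$},\\ {}[p']\,x^{-1}[p]^{-1}&\text{if $t$ pops $x$ from $X$}.\end{cases}
\]
For a letter $a$ and a stack $X$ of level $j$, let $g_X(a)=g_X(t_j)$, or $\mathbf 1$ if level $j$ does not move. Extend this to words by multiplying from right to left. The next lemma applies to all words, legal or not.

\begin{lemma}\label{lem:balance}
Every nonempty word $u$ tests some stack $X$ for which $g_X(u)\ne\mathbf 1$.
\end{lemma}

\begin{proof}
Suppose that $g_X(u)=\mathbf 1$ for every stack $X$ that $u$ tests. We show that a level which has a move with input $1$ in $u$ also emits $1$ in $u$. Level $1$ has such a move, so by induction level $h$ emits $1$. No letter allows this.

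Fix a level with a move of input $1$. That move tests one of the level's stacks $A,B$. In both $g_A(u)$ and $g_B(u)$, the exponent sum of $[\bk]$ is the number of forward moves with input $1$ minus the number of backward moves with input $1$. This sum vanishes, so both kinds occur. Hence both stacks are tested, and $g_A(u)=g_B(u)=\mathbf 1$.

Let $\mathbb F$ act on two real variables $\alpha$ and $\beta$ as follows. A tape symbol $x$ acts by $\alpha\mapsto2\alpha+x$ and $\beta\mapsto(\beta+x)/2$. For $q\in\{0,1\}$, the symbol $[q]$ acts by $\alpha\mapsto\alpha+q$ and fixes $\beta$. The symbol $[\bk]$ fixes both. Let a move $t$ apply $g_A(t)$ to $\alpha$ and $g_B(t)$ to $\beta$. Using $q+x=2q'+y$, a move with input $s$ acts by
\[
(\alpha,\beta)\mapsto\Big(\frac{\alpha-y}2-sq',\ \frac{\beta+y}2\Big)\quad\text{(forward)},\qquad
(\alpha,\beta)\mapsto(2\alpha+x+s,\ 2\beta-x)\quad\text{(backward)}.
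\]
The sum $z=\alpha+\beta$ thus changes by $z\mapsto z/2-sq'$ and $z\mapsto2z+s$, respectively.

Start from $(0,0)$ and apply the level's moves in $u$. Since $g_A(u)=g_B(u)=\mathbf 1$, we end at $(0,0)$. If the level never emitted $1$, we would have $sq'=0$ in all forward moves. Then $z$ would be nonnegative throughout, and positive from the first backward move with input $1$ onwards. This contradicts the final value $z=0$.
\end{proof}

\subsection{Realization in Polynomial Dimension}

Giving each stack its own tensor factor would cost a dimension exponential in $h$. The next lemma places $k$ stacks in dimension $k+1$. A test will remove only part of the space, so an illegal word need not lose norm at once. It is enough that it does so when repeated.

Consider $k$ registers with values in a free group $\mathbb F$ of finite rank. Suppose that each letter $a$ of a finite alphabet has a \emph{reach} $i(a)\in\{0,\dots,k\}$. It multiplies each register $j\le i(a)$ on the left by an element $g_j(a)$, and then tests some of these registers. Put $g_j(a)=\mathbf 1$ for $j>i(a)$. Call a word \emph{nested} if there are initial values and constants $c_1,\dots,c_k\in\mathbb F$ such that, after each of its letters $a$,
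\begin{enumerate}
\item[(N1)] every register tested by $a$ has value $\mathbf 1$;
\item[(N2)] every register $j<i(a)$ has value $c_j$.
\end{enumerate}

\begin{lemma}\label{lem:real}
Given a nested word $w$, there are contractions $K_a$ on $\CC^{k+1}$ such that $\|K_w\|=1$, and such that $r(K_u)<1$ whenever $u$ tests a register $j$ with $g_j(u)\ne\mathbf 1$.
\end{lemma}

\begin{proof}
Let $W_j=\spn\{e_{j+1},\dots,e_{k+1}\}$, with orthogonal projection $P_j$. For $1\le j\le k$, let $\pi_j$ be a unitary representation of $\mathbb F$ on $W_{j-1}$, extended by the identity on $W_{j-1}^\perp$. These representations are chosen below. Put $C_j=\pi_1(c_1)\cdots\pi_{j-1}(c_{j-1})$. The matrix $K_a$ performs the following operations for $j=1,\dots,i(a)$, in this order. It applies the unitary $C_j\pi_j(g_j(a))C_j^{-1}$ and then, if $a$ tests $j$, the projection $C_jP_jC_j^{-1}$.

\emph{The word $w$ keeps norm one.} Represent register values $x_1,\dots,x_k$ by the unit vector
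\[
\pi_1(x_1)\cdots\pi_k(x_k)e_{k+1}.
\]
Along $w$, when register $j$ is about to be updated, the lower registers have already been updated and equal $c_1,\dots,c_{j-1}$ by (N2). The vector is then $C_j\pi_j(x_j)\xi$ with $\xi\in W_j$. The unitary replaces $x_j$ by $g_j(a)x_j$. If $j$ is tested, this value is $\mathbf 1$ by (N1), and the projection fixes the vector $C_j\xi$. So $\|K_w\|=1$ for any choice of the $\pi_j$.

\emph{A necessary condition for spectral radius one.} Fix $u$ and an occurrence in $u$ of a test of a register $j$ with $g_j(u)\ne\mathbf 1$. Write $K_u$ as a product of the unitaries and projections above. Rotate this product cyclically so that the chosen projection acts first, which preserves the spectral radius. Let $U$ be the rotated product with all projections deleted.

Suppose that $r(K_u)=1$, and let $v$ be an eigenvector of the rotated product with an eigenvalue of modulus one. No factor can shorten the vector it receives, so each projection fixes that vector. Hence $v\in C_jW_j$, and $v$ is an eigenvector of the unitary $U$. It follows that $v$ is orthogonal to the $k+1$ vectors
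\[
C_je_1,\ \dots,\ C_je_{j-1},\qquad C_je_j,\ UC_je_j,\ \dots,\ U^{k+1-j}C_je_j .
\]
Their determinant must therefore vanish.

\emph{The choice of representations.} The tuple $(\pi_1,\dots,\pi_k)$ is specified freely by the images of the generators. It ranges over a product of unitary groups, which is a connected real-analytic manifold. The determinant is a real-analytic function on this manifold, and we claim that it is not identically zero.

Take $\pi_l$ trivial for $l\ne j$. Then $C_j=I$ and $U=\pi_j(g)$, where $g$ is conjugate to $g_j(u)$, so $g\ne\mathbf 1$. Embed $\mathbb F$ into $SU(2)$. The image of $g$ has infinite order, so it has distinct eigenvalues in the irreducible representation of $SU(2)$ of dimension $k+2-j$. Let $\pi_j$ be this representation on $W_{j-1}$, conjugated so that $e_j$ overlaps every eigenvector of $\pi_j(g)$ in $W_{j-1}$. By the Vandermonde determinant, the vectors $U^le_j$ with $0\le l\le k+1-j$ span $W_{j-1}$. This proves the claim.

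The zero set of the determinant thus has Haar measure zero. There are countably many words and test occurrences, so almost every tuple $(\pi_1,\dots,\pi_k)$ avoids all these zero sets. Any such tuple has the required property.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $h\ge1$ and $d\ge100(h+1)^4$. There is a set $\cS$ of two unital channels on $\CC^d$ with the following properties.
\begin{enumerate}
\item[(i)] $\cS$ is uniformly primitive. Thus, for every $\gamma>1$, the curve $F_\gamma^{\cN_w}$ vanishes identically for all sufficiently long words $w$.
\item[(ii)] Some word $w$ of length at least $\exp_h(1)$ transmits a qubit without error. For this word, $F_\gamma^{\cN_w}(t)=t$ for all $\gamma\ge1$ and $t\in[0,1]$.
\end{enumerate}
In particular, $\exp_h(1)<n_{\gamma,\delta}(\cS)<\infty$ for all $\gamma>1$ and $\delta\in[0,1)$.
\end{theorem}

\begin{proof}
Divide the stacks of the cascade into three families, each ordered by level:
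\[
(A_1,A_2,A_3,\dots),\qquad(B_1,B_3,B_5,\dots),\qquad(B_2,B_4,B_6,\dots).
\]
A letter acts on an initial segment of each family. We check that $w^*$ is nested for all three.

When level $j$ is in state $p$, give its two registers the values $[p]\,A_j\,[\bk]^{-1}$ and $[p]\,B_j\,[q_0]^{-1}$. Here a stack is read as a word with its top on the left. A legal move multiplies these values on the left by $g_{A_j}$ and $g_{B_j}$. After a test, the tested register has value $\mathbf 1$, which is (N1).

Now consider a letter $(t_1,\dots,t_i)$ of $w^*$. For $j<i$, the move $t_j$ emits and so tests $A_j$, whose value is then $\mathbf 1$. For $j\le i-2$, the move $t_j$ emits $1$. Level $j$ has then just overflowed, so it is in state $\bk$ and $B_j$ holds $T_{j-1}$ zeros. In either family of $B$-stacks, all stacks that the letter acts on, except the last, have level at most $i-2$. This proves (N2) for all three families.

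Apply Lemma~\ref{lem:real} to each family, and let $K_a$ be the tensor product of the three resulting contractions. Its size is at most $(h+1)^3$. Norms and spectral radii are multiplicative under tensor products. Hence $\|K_{w^*}\|=1$, and Lemma~\ref{lem:balance} shows that $\{K_a\}$ is transient.

There are at most $24h$ letters. Lemmas~\ref{lem:two} and~\ref{lem:lift} therefore give two unital channels in every dimension at least $4(24h+1)(h+1)^3+1$, and this number is at most $100(h+1)^4$. All their nonempty compositions are mixing and unital, hence primitive. Theorem~\ref{thm:pure} gives (i).

By~\eqref{eq:long} and the same two lemmas, some word of length at least $T_h$ acts isometrically on a qubit. On this qubit, the states $t|0\rangle\langle0|+(1-t)|1\rangle\langle1|$ and $|1\rangle\langle1|$ have $E_\gamma=t$ before and after the composition. Together with data processing, this gives (ii).
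\end{proof}

Combining Theorems~\ref{thm:wolf} and~\ref{thm:lower}, the worst scrambling length is a tower of height $d^{\Theta(1)}$.

\begin{corollary}\label{cor:height}
Let $\ell(d)$ be the largest scrambling length of an ergodic pair of channels on $\CC^d$. For $d\ge1600$ and $h=\lfloor(d/100)^{1/4}\rfloor-1$,
\[
\exp_h(1)<\ell(d)\le\exp_{d^2-1}(8).
\]
\end{corollary}

\section{Complexity of Containment}

A function is \emph{elementary} if it is computable in time $\exp_k(n)$ for some fixed $k$. The class \Tower{} consists of the problems decidable in time $\exp_{p(n)}(1)$ for an elementary function $p$. Completeness refers to elementary many-one reductions, and a \Tower-complete problem is not decidable in elementary time~\cite{Sch}.

The matrices of Lemma~\ref{lem:real} are generic, whereas a reduction needs explicit ones. We therefore give a second realization, with rational entries and exponential dimension. For a sweeper $M$ and $x,y\in\Gamma^T$, write $x\to_My$ if there are states $q_1,\dots,q_T$ with $(q_{i-1},x_i,y_i,q_i)\in\Delta$ for all $i$ and $o(q_T)=0$. Every relation recognized by a finite automaton that reads $x$ and $y$ in parallel has this form.

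\begin{proposition}\label{prop:exact}
Given $h\ge0$ and a sweeper $M$, one can compute in elementary time a finite family of rational contractions that is transient if and only if $\to_M$ has no cycle in $\Gamma^{T_h}$.
\end{proposition}

\begin{proof}
Take the cascade of $h$ counters followed by $M$. For each level, embed the free group on its tape alphabet into the rational unit quaternions, as in Section~\ref{sec:free}. Let $\pi$ be the action by left multiplication on $\mathbb R^4\subset\CC^4$. Let $e$ be the quaternion $1$, and let $P=|e\rangle\langle e|$. Then $\|P\pi(g)P\|$ is the absolute value of the real part of $g$. A free group has no element of order two, so
\begin{equation}\label{eq:test}
\|P\pi(g)P\|=1\iff g=\mathbf 1 .
\end{equation}

Give each level the space $\CC^{Q\cup\{\bk\}}\otimes\CC^4\otimes\CC^4$. A move from $p$ to $p'$ acts by $|p'\rangle\langle p|$ on the first factor. On the factor of a stack, it acts by $\pi(x)$ for a push of $x$ and by $\pi(x)^{-1}$ for a pop, followed by $P$ if that stack is tested. Let $K_a$ be the tensor product of the operators of the moves in $a$, with the identity on levels that do not move. Represent a configuration by the unit vector $\bigotimes_j|p_j\rangle\otimes\pi(A_j)e\otimes\pi(B_j)e$. A legal letter maps this vector to the vector of the next configuration.

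Suppose that $\to_M$ has a cycle in $\Gamma^{T_h}$. Start the counters at zero, and let $M$ follow the cycle. This is an infinite legal run through finitely many configurations. Some configuration repeats, so $K_u$ has eigenvalue one for a nonempty word $u$.

Conversely, suppose that $r(K_u)=1$ for a nonempty $u$, and consider the two-sided periodic word $\cdots uuu\cdots$. In each tensor factor, every product of consecutive operations has norm one. The state factors show that each move of a level starts in the state in which its previous move ended.

We prove by induction that level $j$ receives the two-sided periodic input $0^{T-1}1$, where $T=T_{j-1}$. For $j=1$ this is part of the definition of a letter. If it holds for level $j$, the moves of that level form alternating forward and backward passes of length $T$. Between two consecutive tests of a stack there are then $T$ pushes followed by $T$ pops. By~\eqref{eq:test} and freeness, the popped symbols are the pushed symbols in reverse order. Applying this to both stacks, each forward pass reads the string written by the previous forward pass. If level $j$ is a counter, it therefore counts modulo $T_j$ and emits the periodic sequence $0^{T_j-1}1$. This completes the induction.

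The same argument applies to the top level. The strings read by its forward passes lie in $\Gamma^{T_h}$, and consecutive ones are related by $\to_M$, since the top level emits only $0$. As $\Gamma^{T_h}$ is finite, there is a cycle.
\end{proof}

\begin{theorem}\label{thm:complexity}
Let a finite set $\cS$ of channels be given by Choi matrices with entries in $\mathbb Q(i)$. Deciding whether $\cS$ is ergodic, and deciding whether it is uniformly primitive, are both \Tower-complete. This remains true for two unital channels with rational Choi matrices.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:wolf} and~\ref{thm:pure}, it suffices to check that $\cN_u$ is mixing, or primitive, for all nonempty words up to length $L$, or $L'$. Both lengths are bounded by towers of elementary height. A channel is mixing exactly when its restriction to traceless matrices has spectral radius less than one. It is primitive exactly when, in addition, its fixed state has full rank. These are first-order conditions over the reals, so they can be decided in time elementary in the description of $\cN_u$~\cite{BPR}. Both problems therefore lie in \Tower.

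For hardness, consider the following problem: given a deterministic Turing machine and $h$ in unary, does the machine accept the empty input using at most $T=T_h$ tape cells? Every problem in \Tower{} reduces to it, by building the input into the machine and choosing $h$ large enough.

Encode configurations as strings $c\in\Gamma_0^T$ in the usual way, with $|\Gamma_0|\ge2$. Add a second track that holds a $T$-digit number $n$ in base $|\Gamma_0|$. Let $(c,n)\to(c',n')$ in the following two cases:
\begin{enumerate}
\item[(1)] $c$ is a configuration, $c'$ is its successor, and $n'=n+1$ without overflow;
\item[(2)] $c$ is an accepting configuration, $c'$ is the initial configuration, and $n'=0$.
\end{enumerate}
A finite automaton that does not depend on $T$ recognizes this relation by reading both strings in parallel. So the relation is $\to_M$ for a sweeper $M$ computable in elementary time.

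Steps of type (1) increase $n$, so a cycle must contain a step of type (2). From one such step to the next, the cycle traces an accepting computation. Conversely, a shortest accepting computation has fewer than $|\Gamma_0|^T$ steps, and so gives a cycle.

Apply Proposition~\ref{prop:exact} and Lemmas~\ref{lem:two} and~\ref{lem:lift}. In elementary time we obtain two rational unital channels that form an ergodic set exactly when the machine does not accept within the space bound. For unital channels, ergodicity and uniform primitivity coincide. Since \Tower{} is closed under complement, both problems are \Tower-hard.
\end{proof}

\begin{remark}[Explicit examples]\label{rem:explicit}
The relation of a counter is increment without overflow, which has no cycle. The construction in Proposition~\ref{prop:exact}, applied to a cascade of $h$ counters in total, thus gives a transient family of size $48^h$ with $\|K_{w^*}\|=1$. Hence the conclusions of Theorem~\ref{thm:lower} hold for explicit rational channels in dimension $2^{O(h)}$.
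\end{remark}

\begin{remark}[Joint spectral radius]
By Lemma~\ref{lem:lift} and Theorem~\ref{thm:wolf}, a finite family of contractions is transient exactly when all products of some fixed length have norm less than one. This says that its joint spectral radius is less than one, and recovers the Euclidean finiteness theorem of~\cite{LW}. The proof of Theorem~\ref{thm:complexity} shows that deciding this property is \Tower-complete for two rational contractions.
\end{remark}

\section{Conclusion and Future Work}

We characterized the finite sets of quantum channels whose long compositions all satisfy the noise criterion~\eqref{eq:class} with $\delta\in(0,1)$, and those that do so with $\delta=0$ among channels preserving full rank. As in the classical theory, periodic schedules decide the question. The quantitative behaviour is very different: the waiting time can be a tower of height polynomial in the dimension, and the decision problem is \Tower-complete. So an assumption on the individual channels, such as the one made in~\cite{NGH}, cannot be replaced by eventual mixing alone if one wants elementary bounds on mixing times.

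Three questions remain open. First, the exponents $1/4$ and $2$ of the heights in Corollary~\ref{cor:height} do not match. Second, the bound in Theorem~\ref{thm:pure} has height exponential in $d\log d$, and we do not know whether polynomial height suffices in general. Third, our examples of polynomial height are generic, while the rational examples of Remark~\ref{rem:explicit} have height $\Omega(\log d)$. An explicit construction of polynomial height would close this gap.

\end{document}
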